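# ThinBoot: Correcting a Surviving Crawl for Randomly Missed Nodes on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hidden populations on social platforms are often collected by a crawl that continues only through accounts accepted by a classifier. A missed member is invisible, and so is everyone who can be reached only through missed members. Inclusion probabilities are therefore unknown.

We show that this distortion can be corrected as long as the crawl does not die out. We assume that degrees are bounded, that the seed is uniformly random, that no non-member is accepted, and that members are accepted independently with known probabilities of at least $p>0$. For any local feature of the *complete* network, our estimator recovers a random-walk average of that feature over the accepted region around the seed. Its expected squared error, on the event that the crawl can reach $N$ nodes, is $O(N^{-1/3}\log N)$, uniformly over networks. No model, mixing condition or minimum value of $p$ is needed. Given a lower bound on the spectral gap, one surviving seed yields a finite-sample confidence interval of any prescribed length for the population mean, at a cost independent of network size. We also show that survival is necessary, and that the rate for the population mean must deteriorate as $p$ decreases.

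**Index Terms**—Uncertainty quantification, social network, hidden population, resampling, percolation.

## 1 Introduction

Akcora et al. [1] proposed GraphBoot to attach confidence intervals to node features learned from a crawl. One of their motivating questions is whether a discovered subnetwork represents the population of interest. Their Twitter study shows why this is hard. It starts from 13 accounts and expands only through users whom a classifier labels as related to mental health. In their validation the classifier found 33 of 55 such users, a recall of 0.6.

Missed users cause two problems. They distort the neighborhoods of the users who are found, and they cut paths, so that many correctly classified users are never reached. If every accepted user were observed, dividing by the recall would solve the first problem. The second problem invalidates that correction. A user is reached *because* enough nearby users were accepted, and the probability of this event depends on parts of the network that are never seen.

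We prove that the unknown inclusion probabilities are not needed. Our algorithm, ThinBoot, simulates the classifier's errors a second time on the few nodes that contribute to a measurement. It keeps the measurement only if the measured node remains in a large cluster. Under the assumptions in the abstract, we obtain the following results.

- On every network and at every recall, a surviving crawl recovers the average of any true local feature over its region (Theorem 1). Examples are true degrees and motif counts, including motifs that contain missed nodes. The exponent in the error bound is absolute.
- The accuracy of any bounded statistic computed from $r$ *complete* waves around a seed can be matched, up to an arbitrarily small additive error, by a crawl that survives long enough (Theorem 2).
- Given a lower bound on the spectral gap, one seed yields a valid confidence interval for the population mean at every recall. The interval is short whenever the crawl survives (Theorem 3). A hand-picked seed also gives consistent estimates if its cluster contains a fixed fraction of the population and is crawled completely (Theorem 4).
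- A crawl that dies early cannot be accurate, and the error exponent in Theorem 4 has the correct order in $p$ for a fixed small gap (Propositions 1 and 2).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithm and proves the main theorem. Section 5 derives its consequences and limits, and Section 6 concludes.

## 2 Related Work

We draw on two fields, network sampling and percolation.

**Inference from incomplete networks.** The bootstrap methods of [1], [2] do not model nodes lost during discovery. When no node is missed, the query complexity of estimating a mean is known [3]. When all independently retained nodes are observed, subgraph counts can be estimated by inverse probability weighting [4], [5], and our weights start from that idea. Berry et al. [6] correct for classifier errors in the labels collected by a walk, but those errors do not block the walk.

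The closest work is that of Nakajima and Shudo [7], [8], who study random walks blocked by private profiles. Their weights use the true degree of a public node, which is available because private neighbors remain listed. Their bias guarantees assume that all public nodes lie in the largest public cluster (for example, [8, Theorem 5]). In our setting missed nodes are not listed, and most accepted nodes may be unreachable.

**Percolation.** Accepted nodes form a site percolation. Aizenman, Kesten and Newman [9] showed that distinct large clusters rarely touch, by comparing the numbers of open and closed sites that an exploration encounters. See also [10] and Hutchcroft's two-ghost inequality [11]. Our Lemma 2 uses their argument and makes it uniform over all ways of cutting the clusters. Lyons and Schramm [12] proved that infinite clusters of Cayley graphs are indistinguishable, by ruling out insertions that change the type of a cluster. Lemma 3 and its use below give a finite, quantitative version of that idea for random-walk averages. To our knowledge, an estimator with the guarantee of Theorem 1 has not appeared before.

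## 3 Problem Statement and Preliminaries

**Objectives.** We ask two questions. What can a crawl learn about the complete network around the nodes it reaches? When does this determine a population mean?

**Network.** The population is a finite simple undirected graph $G=(V,E)$ with $n$ nodes and degrees at most a known $\Delta\ge2$. Each node carries a fixed mark that records its attributes.

**Classifier and crawl.** Node $v$ is accepted with probability $p_v\in[p,1]$, where $p>0$. Decisions are independent and are made once. The recall $p_v$ may depend on the attributes, and it is part of the mark. Write $\omega$ for the accepted set and $p_S=\prod_{v\in S}p_v$.

Querying an accepted node reveals its mark and its accepted neighbors. Nothing is revealed about missed neighbors, not even their number. A *cluster* is a component of the induced graph $G[\omega]$. Let $C(v)$ be the cluster of $v$, which is empty if $v$ is missed. Unless stated otherwise, the seed $o$ is uniform on $V$ and independent of $\omega$.

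**Local features.** A *local feature of radius $r$* has the form
$$\varphi(v)=\sum_{S\ni v}c(v,S).$$
Here $c(v,S)$ is a known function of the marked graph $G[S]$ rooted at $v$. It vanishes unless all of $S$ is within distance $r$ of $v$ in $G[S]$, so in particular $S$ is connected. The sum runs over the complete network. We say that $\varphi$ has *norm at most $B$* if
$$\sum_{(v,S):\,z\in S}\frac{|c(v,S)|}{p_S}\le B\qquad\text{for every }z\in V. \tag{1}$$

An attribute in $[0,1]$ has norm at most $1/p$. The true degree has norm at most $2\Delta/p^2$.

More generally, let $g(G,v)\in[-1,1]$ be any statistic of the first $r$ complete waves around $v$. Möbius inversion makes it a local feature, with
$$c(v,S)=\sum_{A:\,v\in A\subseteq S}(-1)^{|S\setminus A|}g(G[A],v).$$
If some $y\in S$ is farther than $r$ from $v$ in $G[S]$, the terms with and without $y$ cancel. The norm is at most $D(4/p)^D$, where $D=\Delta^{r+1}$.

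**Survival.** Fix an integer $\ell\ge3$ and put
$$k=\ell^2,\qquad N=\ell^3 .$$
A cluster is *large* if it has at least $k$ nodes, and $\Lambda(\omega)$ is the union of the large clusters. The crawl *survives* on the event $\mathcal S=\{|C(o)|\ge N\}$. We write $\mathbb E[X;\mathcal S]=\mathbb E[X\mathbf 1_{\mathcal S}]$. Bounds conditional on survival follow on dividing by $\Pr(\mathcal S)$.

**Regional average.** Consider the following walk. At an accepted node with $d$ accepted neighbors, it stops with probability $1/(1+N^2d)$, and otherwise moves to a uniformly chosen accepted neighbor. Let $R_\omega(x,v)$ be the probability that the walk from $x$ stops at $v$. First-step analysis gives
$$R_\omega=(I+N^2L_\omega)^{-1},$$
where $L_\omega$ is the Laplacian of $G[\omega]$. This matrix is symmetric and stochastic. Our first target is
$$\bar\varphi(o)=\sum_vR_\omega(o,v)\varphi(v).$$
The weights are observable, but the values $\varphi(v)$ in general are not.

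## 4 The ThinBoot Algorithm

**Selection and re-selection.** The walk selects a node $v$. We then choose an accepted set $S$ that contributes to $\varphi(v)$ and weight it by $1/p_S$. Because $S$ is fully accepted, it gives $v$ an atypically good chance of lying in a large cluster. Re-selection removes this advantage.

```
input : seed o; coefficients c; integer ℓ ≥ 3 (k = ℓ², N = ℓ³).
output: an estimate, or the message "died".

Search from o until N nodes are found; if this fails, return "died";
for i = 1 to ℓ do
    Run the walk of Section 3 from o; let v be its stopping node;
    W ← sum of |c(v,S)|/p_S over accepted sets S;
    Y_i ← 0;
    if W > 0 then
        Draw an accepted S with probability |c(v,S)|/(p_S W);
        Hide each x in S independently with probability 1 − p_x;
        if v is not hidden and its cluster still has ≥ k nodes then
            Y_i ← W · sign c(v,S);
        Restore the hidden nodes;
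return the average of Y_1, ..., Y_ℓ;
```
Algorithm 1: ThinBoot.

Denote the output by $\hat\varphi$. Let $\eta$ be an independent copy of $\omega$. Given $\omega$ and the stopping node $v$, the mean of $Y_i$ is
$$\psi(\omega,v)=\sum_{S:\,v\in S\subseteq\omega}\frac{c(v,S)}{p_S}\,
\Pr\big\{v\in\Lambda\big((\omega\setminus S)\cup(\eta\cap S)\big)\,\big|\,\omega\big\}. \tag{2}$$
This vanishes outside $\Lambda(\omega)$.

**Example 1.** *Let $\varphi$ be the degree and let $p_v\equiv p$. For $v\in\Lambda(\omega)$, formula (2) gives each accepted neighbor weight $1/p$, except that a neighbor without which $v$ would be in a small cluster gets weight 1.*

*For illustration, take the infinite 3-regular tree with $p=0.6$, and read "large" as "infinite". Each neighbor leads to infinity with probability $1/3$. A node of an infinite cluster has $39/19$ accepted neighbors on average, so dividing by the recall gives the wrong answer $65/19\approx3.42$. Such a node has an indispensable neighbor with probability $12/19$. Re-selection therefore subtracts $(2/3)(12/19)$, which leaves exactly 3.*

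**Algorithmic complexity.** Each walk makes at most $\Delta N^2$ moves in expectation. Evaluating $Y_i$ takes at most $\Delta^{r+1}+k$ further queries. The expected total is $O(\Delta N^{7/3}+\Delta^{r+1}N^{1/3})$, independently of $n$.

**Consistency of the estimator.** It is easy to see that (2) is correct on average over $\omega$. A crawl, however, sees one region of one cluster of one realization. The main result is that this suffices.

**Theorem 1 (Recovery on every network).** *In the model of Section 3, let $\varphi$ be a local feature of norm at most $B$. Then*
$$\mathbb E\big[(\hat\varphi-\bar\varphi(o))^2;\mathcal S\big]\le\delta(B,N)^2,\qquad
\text{where}\quad\delta(B,N)^2=\frac{26\,B^2\Delta^2\ln N}{p\,N^{1/3}} .$$

*Proof.* By scaling, take $B=1$. Condition (1) with $z=v$ gives $|\varphi|,|\psi|\le1$. On accepted nodes define
$$\xi=\psi-\varphi\mathbf 1_{\Lambda(\omega)},\qquad u=R_\omega\xi,\qquad
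\chi(v)=\min\{1,|C(v)|/N\},\qquad U=\chi u,$$
and set all four to zero on missed nodes. Then $|\xi|,|u|,|U|\le2$. We will prove that
$$\frac1n\,\mathbb E\sum_v\chi(v)u(v)^2\le\frac{75\,\Delta^2\ln\ell}{p\,\ell}. \tag{3}$$

This implies the theorem. On $\mathcal S$ we have $\chi(o)=1$. Given $\omega$ and $o$, the error $\hat\varphi-\bar\varphi(o)$ then has mean $u(o)$ and variance at most $1/\ell$. Adding $1/\ell$ to (3) and using $\ln N=3\ln\ell$ gives the stated bound.

If $n<k$, then $\xi=0$. If $\ell<\Delta$, the right side of (3) exceeds 4. We may therefore assume that $n\ge k$ and $\ell\ge\Delta$.

On each cluster $K$, multiplying $u+N^2L_\omega u=\xi$ by $u$ and summing gives
$$\sum_Ku^2+N^2\sum_{xy\in E(K)}(u(x)-u(y))^2=\sum_Ku\,\xi. \tag{4}$$
Since $u\xi-u^2\le\xi^2/4\le1$, the Cauchy–Schwarz inequality yields
$$\sum_{xy\in E(G[\omega])}|u(x)-u(y)|\le \frac{n\sqrt\Delta}{N}. \tag{5}$$

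The first lemma reduces (3) to the effect of accepting one more node. For a missed node $z$, let
$$J(\omega,z)=\max_y\,|U(\omega\cup\{z\},y)-U(\omega,y)|,$$
where $y$ ranges over the large clusters of $\omega$ that are adjacent to $z$. Put $J(\omega,z)=0$ if there is no such cluster or if $z\in\omega$.

**Lemma 1.** $\ \mathbb E\sum_v\chi(v)u(v)^2\le\sum_z\mathbb E J(\omega,z)$.

*Proof.* Since $\chi$ is constant on clusters, (4) gives $\sum\chi u^2\le\sum\xi U$.

Fix $S$. The set $\tilde\omega=(\omega\setminus S)\cup(\eta\cap S)$ has the law of $\omega$. It is independent of the event $\{S\subseteq\omega\}$, which has probability $p_S$, and on this event $\omega=\tilde\omega\cup S$. Hence (2) gives
$$\mathbb E[\xi(\omega,v)U(\omega,v)]
=\sum_{S\ni v}c(v,S)\,\mathbb E\big[U(\omega\cup S,v)-U(\omega,v);\ v\in\Lambda(\omega)\big]. \tag{6}$$

List a contributing set $S$ as $z_1=v,z_2,\dots,z_j$, with each later node adjacent to an earlier one. Put $S_i=\{z_1,\dots,z_i\}$. If $v\in\Lambda(\omega)$, then the cluster of $v$ in $\omega\cup S_{i-1}$ is large and contains a neighbor of $z_i$. Therefore
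$$|U(\omega\cup S,v)-U(\omega,v)|\le\sum_{i=2}^jJ(\omega\cup S_{i-1},z_i).$$
The set $\omega\cup S_{i-1}$ has the law of $\omega$ conditioned on $S_{i-1}\subseteq\omega$. So the $i$th term has expectation at most $p_S^{-1}\mathbb EJ(\omega,z_i)$. Substitute this in (6), sum over $v$, and apply (1). □

The second lemma says that if two parts of $\Lambda(\omega)$ are joined by few edges, then few missed nodes touch both. For $A\subseteq\Lambda(\omega)$, let $e(A)$ count the edges between $A$ and $\Lambda(\omega)\setminus A$. Let $b(A)$ count the missed nodes adjacent to both sets.

**Lemma 2.** *There is a random variable $Q\ge0$ with $\mathbb EQ\le13\,n\ln\ell/\ell$ such that, simultaneously for all $A\subseteq\Lambda(\omega)$,*
$$p\,b(A)\le Q+10\,\Delta\,\ell\ln\ell\cdot e(A).$$

*Proof.* Fix deterministic sets $T,Z\subseteq V$. Examine the nodes of $T\setminus Z$ one at a time. Whenever an examined node is accepted, also examine its unexamined neighbors outside $Z$. Let $X(T,Z)$ be the final examined set, and put
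$$H(T,Z)=\sum_{x\in X(T,Z)}(\mathbf 1_{x\in\omega}-p_x).$$
This is the final value of a martingale with at most $n$ increments, each lying in an interval of length one. Hoeffding's lemma gives $\mathbb Ee^{\pm H/\ell}\le e^{n/(8\ell^2)}$.

Set $a=2\ell\ln\ell$ and
$$M=\max_{T,Z}\big\{|H(T,Z)|-a(|T|+|Z|)\big\}\ge0 .$$
Summing over all pairs $(T,Z)$ gives
$$\mathbb Ee^{M/\ell}\le2e^{n/(8\ell^2)}(1+\ell^{-2})^{2n}.$$
Jensen's inequality and $n\ge\ell^2$ now give $\mathbb EM\le3n/\ell$.

Fix $\omega$ and $A$. Let $Z$ consist of the nodes of $\Lambda(\omega)\setminus A$ adjacent to $A$, so that $|Z|\le e(A)$. Put $A'=\Lambda(\omega)\setminus(A\cup Z)$. Both $A$ and $A'$ are unions of components of $G[\omega\setminus Z]$. Choose one node from each of these components, forming sets $T\subseteq A$ and $T'\subseteq A'$. Each such component is either an entire large cluster or is adjacent to $Z$. Thus
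$$|T|+|T'|\le n/k+\Delta|Z|.$$

The set $X(T,Z)$ consists of $A$ and its missed neighbors, and likewise for $X(T',Z)$ and $A'$. Their union is $X(T\cup T',Z)$. Their intersection $F$ is the set of missed nodes adjacent to both $A$ and $A'$. Consequently,
$$p|F|\le\sum_{x\in F}p_x=H(T\cup T',Z)-H(T,Z)-H(T',Z)
\le3M+\frac{2an}{k}+(2\Delta+3)a|Z|.$$
Finally, $b(A)\le|F|+\Delta|Z|$ and $3\Delta+3\le5\Delta$. The lemma follows with $Q=3M+2an/k$. □

For a missed node $z$, let $\operatorname{osc}(z)$ be the maximum minus the minimum of $u$ over its neighbors in $\Lambda(\omega)$, or zero if it has none. Call $z$ a *junction* if it is adjacent to two different large clusters.

**Lemma 3.** *If a missed node $z$ is not a junction, then $J(\omega,z)\le26\Delta/\ell+\Delta\operatorname{osc}(z)$.*

*Proof.* We first record two bounds that hold in every configuration:
$$\chi(x)R_\omega(y,x)\le 4/N\quad\text{for all }x,y\in\omega, \tag{7}$$
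$$\|N^2R_\omega(\mathbf 1_x-\mathbf 1_y)\|_\infty\le1\quad\text{for adjacent }x,y\in\omega. \tag{8}$$

For (7), let $h=R_\omega\mathbf 1_x$ and $j=\min\{|C(x)|,N\}$. The function $h$ is nonnegative, sums to one, and solves $h+N^2L_\omega h=\mathbf 1_x$. The left side is positive at a maximum of $h$, so that maximum is at $x$. Multiplying the equation by $h$ shows that the squared differences of $h$ across accepted edges sum to at most $h(x)/N^2$.

A connected accepted set of $j$ nodes containing $x$ has a node $y$ with $h(y)\le1/j$. Cauchy–Schwarz along a path of length less than $N$ gives $(h(x)-h(y))^2\le h(x)/N$. Hence either $h(x)\le2/j$ or $h(x)\le4/N$. Since $\chi(x)=j/N$, this proves (7).

For (8), let $h=N^2R_\omega(\mathbf 1_x-\mathbf 1_y)$. Multiplying its equation by $h$ gives $(h(x)-h(y))^2\le h(x)-h(y)$, so $h(x)-h(y)\le1$. The function $h$ is nonzero and sums to zero. Its positive maximum can occur only at $x$, and its negative minimum only at $y$. This proves (8).

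We may now assume that $z$ is adjacent to exactly one large cluster $K$. Primes will refer to $\omega'=\omega\cup\{z\}$. Let $K'$ be the cluster of $z$ in $\omega'$, so that $|K'\setminus K|\le\Delta k$.

We claim that
$$\sum_v|\psi(\omega',v)-\psi(\omega,v)|\le1+\Delta k. \tag{9}$$
For each neighbor $y\in\omega$ of $z$, fix a connected set $D_y\subseteq C(y)$ that contains $y$ and has $\min\{k,|C(y)|\}$ nodes. Suppose that the term $(v,S)$ of (2) changes and that $z\notin S$. Then, for some $S_0\subseteq S$, the cluster of $v$ in $\omega\setminus S_0$ is small and contains a neighbor $y$ of $z$.

If $S$ avoided $D_y$, this small cluster would contain $D_y$. That would force $D_y=C(y)$, which contains $v\in S$, a contradiction. So in every changed term, $S$ meets $\{z\}\cup\bigcup_yD_y$. Now (1) gives (9).

Fix a neighbor $x\in K$ of $z$. Extend both $u$ and $\xi$ from $K$ to $K'$ by the constant $u(x)$, and call the extensions $\tilde u$ and $\tilde\xi$. On $K'$ we have
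$$(I+N^2L_{\omega'})\tilde u=\tilde\xi+N^2\sum_{y\in K,\ y\sim z}(u(y)-u(x))(\mathbf 1_y-\mathbf 1_z).$$
By (9),
$$\sum_{K'}|\tilde\xi-\xi'|\le1+\Delta k+4\Delta k\le6\Delta k .$$
Apply $R_{\omega'}$ to the equation for $\tilde u$ and subtract $u'=R_{\omega'}\xi'$. By (7) and (8),
$$\chi'\,|u-u'|\le 24\Delta k/N+\Delta\operatorname{osc}(z)\quad\text{on }K.$$
Also $|\chi'-\chi|\,|u|\le2\Delta k/N$ on $K$. Adding these bounds and using $k/N=1/\ell$ proves the lemma. □

We now finish the proof of Theorem 1. Form $A$ by including each large cluster independently with probability $1/2$. Then $e(A)=0$, and each junction is counted in $b(A)$ with probability at least $1/2$. By Lemma 2, there are at most $2Q/p$ junctions. At each of them, $J\le4$.

Next apply Lemma 2 to the level sets $A_s=\{v\in\Lambda(\omega):u(v)>s\}$. By (5) and $\ell\ge\Delta$,
$$\sum_{z\notin\omega}\operatorname{osc}(z)=\int_{-2}^2b(A_s)\,ds
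\le\frac1p\Big(4Q+10\Delta\,\ell\ln\ell\cdot\frac{n\sqrt\Delta}{\ell^3}\Big)
\le\frac1p\Big(4Q+\frac{10\sqrt\Delta\,n\ln\ell}{\ell}\Big).$$
Combining these bounds with Lemma 3 gives
$$\frac1n\sum_z\mathbb EJ(\omega,z)\le\big(104+26\Delta+52\Delta+10\Delta^{3/2}\big)\frac{\ln\ell}{p\ell}
\le\frac{75\Delta^2\ln\ell}{p\ell}.$$
Lemma 1 now yields (3). □

## 5 Quantifying Uncertainty for the Population

We turn from regional averages to population parameters. Write $\mu(g)=n^{-1}\sum_vg(v)$ and $\|g\|^2=\mu(g^2)$.

### 5.1 Arbitrary Networks: Matching Complete Waves

**Theorem 2.** *In the model of Section 3, let $g$ be a local feature of norm at most $B$, and let $\vartheta$ be any real parameter of the network. ThinBoot applied to $g$ satisfies*
$$\mathbb E[(\hat g-\vartheta)^2;\mathcal S]^{1/2}\le\Big(\frac1n\sum_vp_v\,(g(v)-\vartheta)^2\Big)^{1/2}+\delta(B,N).$$

*Proof.* Since $R_\omega$ is doubly stochastic, Jensen's inequality gives
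$$\sum_{x\in\omega}(\bar g(x)-\vartheta)^2\le\sum_{v\in\omega}(g(v)-\vartheta)^2 .$$
Take expectations, divide by $n$, and combine with Theorem 1 by the triangle inequality. □

The first term is at most $\|g-\vartheta\|$. This is the root mean squared error of an analyst who observes the complete waves around a uniform seed and reports $g(o)$. If $p_v\equiv p$, the same comparison holds conditionally on acceptance of the seed, with $\delta/\sqrt p$ in place of $\delta$.

### 5.2 Networks with a Spectral Gap: Intervals from One Seed

One seed cannot describe a population that splits into unconnected communities, even with a perfect classifier. We exclude this by assuming a spectral gap for the complete network. We assume nothing about the accepted clusters.

Let $w(x,y)\ge0$ be symmetric edge weights, computable from the marks of $x$ and $y$, with $\sum_yw(x,y)\le1/2$. The choice $w\equiv1/(2\Delta)$ is always available. Define
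$$Pg(x)=g(x)+\sum_{y\sim x}w(x,y)\,(g(y)-g(x)).$$
The matrix $P$ is symmetric and stochastic, with eigenvalues in $[0,1]$. The network has *gap at least* $\gamma\in(0,1]$ if the second largest eigenvalue of $P$ is at most $1-\gamma$.

**Lemma 4.** *If $g$ has radius $r$ and norm at most $B$, then $P^tg$ is a local feature of radius $r+t$ and norm at most $B_t=(t+2)(2/p)^tB$.*

*Proof.* Expand $P^t$ into sequences of $t$ steps. A step at $x$ is one of the following:

- it is idle, with weight 1;
- it chooses a neighbor $y$ and moves there, with weight $w(x,y)$;
- it chooses a neighbor $y$ and stays at $x$, with weight $-w(x,y)$.

A term of $P^tg(v)$ consists of a sequence from $v$ to some $x$, together with a term $(x,S)$ of $g$. Assign it to the set $S^*$ formed by $S$, $v$ and the chosen neighbors. This set has radius at most $r+t$ about $v$, and the term is computable from $G[S^*]$.

The size of $S^*\setminus S$ is at most the number of non-idle steps. We may therefore account for $1/p_{S^*}$ by keeping the factor $1/p_S$ and charging a factor $1/p$ to each non-idle step. The matrix of charged absolute step weights is symmetric, with row sums at most $1+1/p\le2/p$.

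If $z\in S^*$, then $z\in S$, or $z=v$, or $z$ is the neighbor chosen at one of the $t$ steps. Each of these $t+2$ cases contributes at most $(2/p)^tB$ to (1). The first uses the column sums, and the second uses the row sums. For a choice at step $i$, use the column sums before that step, the row sums after it, and $\sum_x2w(x,z)/p\le1/p$. □

**Theorem 3 (A confidence interval at every recall).** *In the model of Section 3, suppose that the gap is at least a known $\gamma$. Let $g$ be a local feature of norm at most $B$, and let $0<\varepsilon\le B$ and $0<\alpha<1$. Put*
$$\zeta=\frac{\varepsilon\sqrt\alpha}{2B},\qquad t=\lceil\gamma^{-1}\ln(1/\zeta)\rceil .$$
*Run ThinBoot on $\varphi=P^tg$ with the least cube $N\ge27$ such that $\delta(B_t,N)\le\zeta B$. Report $[\hat\varphi-\varepsilon,\hat\varphi+\varepsilon]$ if the crawl survives, and $[-B,B]$ otherwise.*

*This interval contains $\mu(g)$ with probability at least $1-\alpha$. Moreover, for an absolute constant $C$,*
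$$N\le\Delta^7\,\zeta^{-C\ln(2/p)/\gamma}.$$

*Proof.* We have $\|\varphi-\mu(g)\|\le(1-\gamma)^tB\le\zeta B$. Lemma 4 and Theorem 2 give
$$\mathbb E[(\hat\varphi-\mu(g))^2;\mathcal S]\le(2\zeta B)^2=\alpha\varepsilon^2 .$$
Markov's inequality proves coverage.

The condition on $N=\ell^3$ reads $\ell/\ln\ell\ge y$, where $y=78\Delta^2(B_t/B)^2/(p\zeta^2)$. It holds for some $\ell=O(y^{7/6})$. Since $\zeta\le1/2$, we have $t=O(\gamma^{-1}\ln(1/\zeta))$, and the bound on $N$ follows. □

For fixed $\Delta$, $p$, $\gamma$ and $g$, the expected number of queries is polynomial in $1/\varepsilon$ and $1/\alpha$. The analyst need not know whether the recall exceeds the percolation threshold of the network, because survival is observed.

### 5.3 Hand-Picked Seeds

Seeds found by keyword search, as in [1], are not uniform. Uniformity can be dropped if a sufficiently large cluster is crawled completely, in which case (2) can be evaluated at each of its nodes.

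**Theorem 4.** *Suppose that the gap is at least $\gamma$, and let $g$ be a local feature of norm at most $B$. Let $K$ be a cluster chosen in any way, possibly depending on $\omega$. Let $\psi_K$ be the average of (2) over $K$, for $\varphi=P^tg$. If $\rho\in(0,1]$ and $N\le\rho n$, then*
$$\mathbb E\big[(\psi_K-\mu(g))^2;\ |K|\ge\rho n\big]^{1/2}\le\rho^{-1/2}\big(\delta(B_t,N)+(1-\gamma)^tB\big).$$
*Take $N$ to be the largest cube not exceeding $\rho n$, and $t=\lfloor\ln N/(12\ln(2/p))\rfloor$. For fixed $B,\Delta,p,\rho$, the bound is then $O\big(n^{-\gamma/(20\ln(2/p))}\big)$.*

*Proof.* Let the subscript $K$ denote an average over $K$. On the stated event, $\chi=1$ on $K$, and double stochasticity gives $\psi_K-\varphi_K=\xi_K=u_K$. Jensen's inequality yields
$$u_K^2\le\frac1{\rho n}\sum_v\chi(v)u(v)^2,\qquad
(\varphi_K-\mu(g))^2\le\frac{\|\varphi-\mu(g)\|^2}{\rho}.$$
Apply (3), rescaled to norm $B_t$, to obtain the first claim.

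For the stated $t$, we have $\delta(B_t,N)=O(N^{-1/12}\ln^{3/2}N)$ and $(1-\gamma)^t\le eN^{-\gamma/(12\ln(2/p))}$. The second claim follows because $20\ln2>12$. □

### 5.4 Limits of Any Crawler

In this subsection $p_v\equiv p$, and the feature is a binary attribute $f$. The first result shows that the survival condition cannot be removed on any network.

**Proposition 1.** *For every graph, every $j\le n/2$ and every estimator $\hat\mu$ based on the seed's cluster, there is an $f:V\to\{0,1\}$ with*
$$\mathbb E[(\hat\mu-\mu(f))^2;\ |C(o)|\le j]\ge\frac{\Pr\{|C(o)|\le j\}}{24(j+2)} .$$

*Proof.* Draw $\Theta$ uniformly from $[0,1]$, and then draw independent Bernoulli$(\Theta)$ attributes. Condition on $\omega$ and $o$, with $|C(o)|=i\le j$. The expected posterior variance of $\Theta$ is $1/(6(i+2))$. The posterior variance of $\mu(f)$ is at least $(1-i/n)^2\ge1/4$ times that of $\Theta$. The bound therefore holds on average over $f$, and hence for some $f$. □

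Theorem 4 has an error exponent of order $1/\ln(1/p)$ as $p\to0$. The second result shows that this order cannot be improved.

**Proposition 2.** *There is an absolute $\gamma_0>0$ with the following property. For each $p<1/2$ there are a constant $c_p>0$ and arbitrarily large networks, with degrees bounded in terms of $p$ and with gap at least $\gamma_0$ for suitable weights, such that:*

1. *the largest cluster has at least $pn/8$ nodes with probability tending to one;*
2. *for every estimator that observes this entire cluster, some binary attribute makes its error at least $c_p\,n^{-\ln2/\ln(1/p)}$ with probability at least $1/3$.*

*Proof.* Choose $d=d(p)$ large enough that there are arbitrarily large $d$-regular graphs $G_0$ whose nontrivial adjacency eigenvalues are at most $pd/10$ in absolute value [13]. Let $G_0$ have $m$ nodes. By the expander mixing lemma [13], any two disjoint sets of at least $pm/8$ nodes are joined by an edge.

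With probability tending to one, at least $pm/2$ nodes of $G_0$ are accepted. They then contain a component of at least $pm/4$ nodes. Otherwise their components could be divided into two nonadjacent groups of at least $pm/8$ nodes each.

Put $j=\lceil\ln(10m)/\ln(1/p)\rceil$, so that $2^j=o(m)$. Add $\lfloor m/2^j\rfloor$ disjoint complete binary trees of depth $j$, whose leaves are nodes of $G_0$ and whose internal nodes are new. The resulting network has $n\le2m$ nodes, which proves the first claim.

Give the edges of $G_0$ weight $1/(4d)$ and the tree edges weight $1/6$, and record membership of $G_0$ in the marks. To bound the gap, take a function $h$ with mean zero on $G_0$. Write $|\cdot|_2$ for the Euclidean norm and $\nabla h$ for the differences of $h$ along tree edges. Each internal value is the average of its two child values plus the average of two such differences. Hence
$$|h|_2\le|h\mathbf 1_{G_0}|_2+\frac{|h|_2+|\nabla h|_2}{\sqrt2},
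\qquad\text{so}\qquad |h|_2\le4\big(|h\mathbf 1_{G_0}|_2+|\nabla h|_2\big).$$
The eigenvalue bound for $G_0$ now shows that $|h|_2^2$ is at most an absolute constant times $\sum_{xy\in E}w(x,y)(h(x)-h(y))^2$. Every function has mean zero on $G_0$ after a constant is subtracted, so the gap is at least an absolute constant.

The expected number of tree roots joined to $G_0$ by an accepted path is at most $mp^{j+1}\le1/10$. Each tree has $o(m)$ nodes, so with probability at least $9/10-o(1)$ the largest cluster contains no root. On this event, the attribute $f\equiv0$ and the indicator of the roots produce identical data. Their means differ by at least $2^{-j}/4$. For one of them, the estimator therefore errs by at least $2^{-j}/8$ with probability at least $9/20-o(1)$. □

In particular, for $p<1/4$ the usual rate $n^{-1/2}$ is unattainable in general, even when a fixed fraction of the population is observed.

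## 6 Conclusion

When members are missed independently with known probabilities, a surviving crawl from a uniform seed reveals the true local statistics of its region on every bounded-degree network. Re-selection recovers them without estimating any inclusion probability. Given a lower bound on the spectral gap, the same procedure provides valid confidence intervals for population means.

These results are theoretical. The constants are far too large for routine use, and we do not claim that the exponent in Theorem 1 is optimal. Accepted accounts must be true members, and recalls must come from outside the crawl, for example from a validation study. False positives, dependent classification errors and the optimal exponent remain open.
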